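# Optimal Calibration for Discontinuous Computer Models with Massive Physical Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computer models with shocks or regime switches cannot be emulated uniformly, and the subsampling theory of calibration does not cover them. We determine how accurately they can be calibrated. For an expensive piecewise Lipschitz black box with $d\ge2$ inputs, $n$ physical observations and $m$ runs, the minimax error is
$$n^{-1/3}+(mn^{1/d})^{-1/3}+m^{-1/2},$$
up to a factor $\log m$ in the last term only. For $d\ge4$, order $n^{1-1/d}$ runs are therefore necessary and sufficient for full-data accuracy. For a cheap model, a subsample of size $r=o(n^{2/3})$ yields a root-$r$ consistent, asymptotically normal estimator. We find the exact efficiency bound over all sparse sequential Poisson schemes and all estimators. It is the squared total variation of a measure that takes the place of the influence function.

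## 1 Introduction

Calibration chooses the parameters of a computer model so that its outputs agree with physical observations (Kennedy and O'Hagan, 2001). Since models are imperfect, the frequentist target is the parameter that minimizes the $L_2$ discrepancy (Tuo and Wu, 2015; Wong et al., 2017). With $n$ observations, one evaluation of the least squares loss takes $n$ runs of the model.

Lv, Wang and Yu (2022) brought optimal subsampling (Ting and Brochu, 2017; Wang et al., 2018) to this problem. Their inverse probability weighted least squares (IPWLS) estimator has error of order $r^{-1/2}$ on a subsample of size $r$. Their theory needs a model that is differentiable in the parameter, and a surrogate with uniform error $o_p(n^{-1/2})$. They leave open the case of models that are non-smooth and too expensive to emulate.

Non-smoothness already occurs in their main application, a traffic model that jumps at a breakpoint which is itself a calibration parameter. The derivative with respect to the breakpoint is zero almost everywhere, so gradient-based probabilities miss the observations that determine it. Moreover, finitely many runs cannot locate a jump exactly, so a surrogate cannot be uniformly accurate.

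Several lines of work are close to this problem. Fitting a discontinuous model to a smooth process gives cube-root asymptotics (Kim and Pollard, 1990; Banerjee and McKeague, 2007). Sampling near a threshold accelerates such rates (Castro and Nowak, 2008; Mallik et al., 2020). In particular, Duan, Fu and Ning (2024) reach the parametric rate by active subsampling, with a minimax lower bound that matches up to logarithms. In these works the fitted rule is known explicitly, and the cost is that of observing responses. Boundary detection methods locate the discontinuities of a black box (Betti et al., 2026), but do not address calibration error. Jadbabaie et al. (2020) and Jain et al. (2024) reduce the number of evaluations under smoothness assumptions.

To our knowledge, neither the number of runs required by a discontinuous black box nor an exact efficiency bound for subsampling a cube-root problem was known. We obtain both.

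- For an expensive model, we construct an IPWLS estimator that needs no surrogate. Its subsample is selected by randomly pruning a tree, using runs of the model to find the jumps.
- We prove a lower bound over all sequential designs and estimators that matches up to a logarithm in one term. It shows that additional physical observations can substitute for runs, through the product $mn^{1/d}$.
- For a cheap model, we find the exact efficiency bound, probabilities that come arbitrarily close to it, and valid standard errors. The model need not be differentiable, and the location of its jumps is never used.

Section 2 fixes the setting. Sections 3 and 4 treat expensive and cheap models. Section 5 gives two examples, and Section 6 discusses what remains open. The proofs are in the Supplementary Material.

## 2 Preliminaries

Let $\Omega=[0,1]^d$ and $\Theta=[-1,1]^q$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Distances and Lipschitz constants refer to the latter.

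The physical observations $z_i=(x_i,y_i)$, $i\le n$, are i.i.d. with law $P$. The law of $x$ is $F$, and the true process is $\zeta(x)=E(y\mid x)$. The computer model is a Borel function $f:\Omega\times\Theta\to\mathbb R$. Put
$$\ell(z,\theta)=\{y-f(x,\theta)\}^2,\qquad L(\theta)=E\,\ell(z,\theta),\qquad \theta^*=\arg\min_\Theta L .$$
Thus $\theta^*$ minimizes $\int(\zeta-f)^2dF$. We use the following assumptions, with a known constant $K\ge1$.

**(H.1)** $F$ has a density bounded by $K$, and $E(y^2\mid x)\le K$.

**(H.2)** $K^{-1}|\theta-\theta^*|^2\le L(\theta)-L(\theta^*)\le K|\theta-\theta^*|^2$ for all $\theta\in\Theta$.

**(H.3)** $|f|\le K$, and $\Omega\times\Theta$ is partitioned into Borel sets, called *regimes*, on each of which $f$ is $K$-Lipschitz.

**(H.4)** For every point $p$ and $0<h\le1$, the regime of $p$ contains a cube of side $h/K$ all of whose points are within $h$ of $p$.

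**(H.5)** Let $\Gamma$ be the union of the boundaries of the regimes, relative to $\Omega\times\Theta$. For all $\theta$, all $b>0$ and all cubes $Q\subset\Omega$ of side $h$,
$$\mathrm{vol}\{x\in Q:\mathrm{dist}((x,\theta),\Gamma)\le b\}\le Kbh^{d-1}.$$

Assumption (H.2) quantifies the usual requirements of a unique minimizer and a positive definite Hessian. Assumption (H.4) excludes thin slivers, like the cusp-free condition of Castro et al. (2005). Assumption (H.5) bounds the area of the switching surfaces. The surfaces, and the signs and sizes of the jumps, are unknown. Below, $c$ and $C$ denote positive constants that depend only on $(d,q,K)$.

## 3 Calibration of Expensive Models via Subsampling

### 3.1 Tree IPWLS Calibration

Let $a_i$ indicate that observation $i$ is selected, and let $\pi_i$ be its inclusion probability. The weighted loss is
$$\hat L(\theta)=\frac1n\sum_{i=1}^n\frac{a_i}{\pi_i}\ell(z_i,\theta).\tag{3.1}$$
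Near a centre $\vartheta$, the most informative observations are those whose outputs jump when $\theta$ moves. We cannot afford to test each observation, so we search along the dyadic tree of $\Omega$. Estimating a sum by weighted random exploration of a tree goes back at least to Knuth (1975).

For a dyadic cube $Q$ of side $h$, let $Q^+$ be the set of points of $\Omega\times\Theta$ within $2h$ of $Q\times\{\vartheta\}$. To *probe* $Q$, run the model on $Q^+\cap\frac h{2K}\mathbb Z^{d+q}$, which takes at most $C$ runs, and set
$$\omega_Q=h+\text{largest output}-\text{smallest output},\qquad w_Q=\omega_Qh^{d-1}.$$

**Algorithm 1** (subsample with centre $\vartheta$, level $k$ and budget $M$). Put $j^*=\min\{k,\lfloor d^{-1}\log_2n\rfloor\}$ and $M_j=M\{(j^*+1)^{-1}+2^{-(j^*-j)/2}\}$. Write $Q'$ for the parent of $Q$. The parent of $\Omega$ counts as kept, with $p_{\Omega'}=1$.

1. For $j=0,\dots,j^*$, probe every cube $Q$ of side $2^{-j}$ whose parent was kept. Put $p_Q=\min\{p_{Q'},M_jw_Q\}$, and keep $Q$ independently with probability $p_Q/p_{Q'}$.
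2. For each $x_i$ in a kept cube $Q$ of side $h=2^{-j^*}$, put $\pi_i=\min\{p_Q,Mw_Q/(nh^d)\}$. Select $z_i$ independently with probability $\pi_i/p_Q$.

**Lemma 3.1.** *Assume (H.1) and (H.3)–(H.5), with $d\ge2$. Fix $\theta,\vartheta\in\Theta$ with $|\theta-\vartheta|\le b=2^{-k}$. The expected number of probes and selected observations is at most $C(1+M)$, and*
$$E\{\hat L(\theta)-\hat L(\vartheta)-L(\theta)+L(\vartheta)\}^2\le C\Big\{\frac bn+\frac{(k+1)^2b^2+bn^{-1/d}}M\Big\}.$$

We minimize the weighted loss from coarse to fine. Put $A=\lceil4K\rceil$, $b_k=2^{-k}$ and
$$\Lambda_k=\Theta\cap(b_k/A)\mathbb Z^q,\qquad G_k(\vartheta)=\{\theta\in\Lambda_k:|\theta-\vartheta|\le b_k\}.$$
Each set $G_k(\vartheta)$ has at most $(2A+1)^q$ points.

**Algorithm 2** (search with $k^*$ stages). Set $\vartheta_0=0$. For $k=0,\dots,k^*-1$, draw a subsample with centre $\vartheta_k$ and level $k$, and let $\vartheta_{k+1}$ minimize its weighted loss over $G_k(\vartheta_k)$. Return $\vartheta_{k^*}$.

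### 3.2 Minimax Properties

A *procedure* sees all $n$ observations and makes at most $m$ runs. It may place them anywhere in $\Omega\times\Theta$, sequentially and at random. Let $\mathcal E(n,m)$ be the infimum of all $\epsilon$ for which some procedure satisfies $\Pr(|\tilde\theta-\theta^*|>\epsilon)\le0.1$ for every $(f,P)$ obeying (H.1)–(H.5).

**Theorem 1.** *Let $d\ge2$, $q\ge1$ and $K\ge K_0(d,q)$. For all $n,m\ge C$,*
$$c\Big\{n^{-1/3}+(mn^{1/d})^{-1/3}+\frac1{\sqrt m}\Big\}\le\mathcal E(n,m)\le C\Big\{n^{-1/3}+(mn^{1/d})^{-1/3}+\frac{\log m}{\sqrt m}\Big\}.$$
*Algorithms 1 and 2 attain the upper bound. The lower bound persists when $F$ is uniform, the errors are standard normal, $\zeta$ is Lipschitz, $L$ is strongly convex, and there is at most one switching surface.*

For $d\ge4$, the theorem has three ranges.

| Number of runs | Order of the minimax error |
|---|---|
| $m\le n^{2/d}\log^6n$ | $m^{-1/2}$, up to a logarithm |
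| $n^{2/d}\log^6n\le m\le n^{1-1/d}$ | $(mn^{1/d})^{-1/3}$ |
| $m\ge n^{1-1/d}$ | $n^{-1/3}$ |

For $d=2,3$, full-data accuracy costs $n^{2/3}$ runs, up to logarithms. By comparison, a uniform subsample of size $m$ has worst-case error at least of order $m^{-1/3}$, however it is analysed.

**Remark 3.1.** The middle term can be understood as follows. Accuracy $\epsilon$ requires about $\epsilon^{-2}$ observations within $\epsilon$ of a switching surface. The observations are $n^{-1/d}$ apart. Once the surface is located to that resolution, a run can test only one observation, which is informative with probability about $\epsilon n^{1/d}$. Hence $m\epsilon n^{1/d}\approx\epsilon^{-2}$.

## 4 Optimal Poisson Subsampling for Cheap Models

We now suppose, as Lv, Wang and Yu (2022) do for their surrogate, that $f$ can be evaluated at each observation during a scan. The budget is the number $r$ of observations kept. Any $d\ge1$ is allowed. We retain (H.2) and replace the other assumptions by the following.

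**(H.6)** $|y|\le K$, $|f|\le K$, and $\int|f(x,\theta)-f(x,\theta')|\,dF\le K|\theta-\theta'|$.

### 4.1 Efficiency Bound

Let $\mathcal Z=\Omega\times[-K,K]$, and write $P\varphi=\int\varphi\,dP$. For continuous $\varphi$, the function $L_\varphi(\theta)=P\{\varphi\,\ell(\cdot,\theta)\}$ is Lipschitz with constant $C\sup|\varphi|$. Apply Rademacher's theorem to a countable dense set of $\varphi$, and then the Riesz representation theorem. For almost every $\theta$, this gives an $\mathbb R^q$-valued measure $\mu_\theta$ such that every $L_\varphi$ is differentiable at $\theta$, with
$$\nabla L_\varphi(\theta)=\int\varphi\,d\mu_\theta .$$
This is the weak-star derivative of Ambrosio and Kirchheim (2000). Jumps of $f$ contribute a singular part to it.

For a matrix $\mathbf A$ and a vector $\mathbf c$, put
$$\Phi_{\mathbf A,\mathbf c}(\theta)=\|\mathbf A\mu_\theta-\mathbf cP\|_{TV},\qquad \|\nu\|_{TV}=\sup\Big\{\int s^Td\nu:\ s\text{ continuous},\ \|s(z)\|\le1\Big\}.$$
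Call $\theta$ *regular* if $\mu_\theta$ exists and $\theta$ is a Lebesgue point of every $\Phi_{\mathbf A,\mathbf c}$. These functions are bounded in $\theta$ and uniformly Lipschitz in $(\mathbf A,\mathbf c)$, so almost every $\theta$ is regular.

**(H.7)** $\theta^*$ is interior and regular, and $L(\theta^*+u)=L(\theta^*)+\frac12u^T\mathbf Ju+o(\|u\|^2)$ for a symmetric matrix $\mathbf J$.

By (H.2), $\mathbf J$ is positive definite. With $\mu=\mu_{\theta^*}$, define
$$\mathcal V=\min_{\mathbf c\in\mathbb R^q}\|\mathbf J^{-1}\mu-\mathbf cP\|_{TV}.\tag{4.1}$$

A *sequential Poisson scheme* reads the observations in order and keeps $z_i$ with probability $\pi_i(z_i)$. The function $\pi_i$, and the final estimator, may depend in any way on the observations kept so far, their indices and external randomization.

A sequence of schemes is *sparse with budget $r$* if it keeps at most $r$ observations and $P\pi_i\le\kappa_r$ for a deterministic sequence $\kappa_r\to0$. Sparseness limits what is learned from discarded observations. With binary data, for instance, keeping all the ones would also reveal all the zeros.

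Let $\mathcal S$ be the set of continuous $s:\mathcal Z\to\mathbb R^q$ with $\|s(z)\|\le1$ and $Ps=0$. For $s\in\mathcal S$, let $dP_\lambda=(1+\lambda^Ts)\,dP$, and let $\theta^*_\lambda$ minimize the expected loss under $P_\lambda$. The local risk of a sequence of schemes and estimators is
$$\mathcal R=\sup_{s\in\mathcal S}\ \sup_{H>0}\ \liminf_{r\to\infty}\ \sup_{\|\lambda\|\le H/\sqrt r}E_\lambda\min\{r\|\tilde\theta-\theta^*_\lambda\|^2,H^3\}.$$

**Theorem 2.** *Assume (H.2), (H.6) and (H.7). For every sequence $n=n_r$, every sparse sequence of schemes with budget $r$ and every estimator, $\mathcal R\ge\mathcal V^2$.*

### 4.2 Three-step Algorithm

The algorithm replaces the gradient of the loss by a local least squares slope. Smoothing a discontinuous criterion is classical (Horowitz, 1992), as is combining importance sampling with a control variate (Owen and Zhou, 2000).

Fix $\rho\in(0,1/3)$, and put $r'=(1-3\rho)r$ and $b=r^{-1/2}$. Let $U=\{u\in N_r^{-1}\mathbb Z^q:\|u\|\le1\}$, where the positive integers $N_r$ tend to infinity arbitrarily slowly.

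**Algorithm 3.** Divide the data into three blocks of size $n'=\lfloor n/3\rfloor$.

1. Run Algorithm 2 with $k^*=\lfloor\frac12\log_2r\rfloor$. Stage $k$ applies (3.1) to $n_k=\lfloor2^{k-k^*}n'\rfloor$ fresh observations from the first block, with Poisson probabilities
$$\pi(z)=\frac{\rho r2^{k-k^*}}{n_k}\cdot\frac{\max_{\theta\in G_k(\vartheta_k)}|\ell(z,\theta)-\ell(z,\vartheta_k)|}{4K^2(2A+1)^qb_k}.$$
Call the result $\tilde\theta_0$, and define
$$g(z)=\frac q{b\sum_{u\in U}\|u\|^2}\sum_{u\in U}u\,\ell(z,\tilde\theta_0+bu).$$
2. Keep each observation of the second block with probability $\rho r/n'$, and let $\mathbb P$ denote the average over those kept. Let $\hat{\mathbf J}$ be the matrix of second difference quotients of $\mathbb P\ell(\cdot,\theta)$ at $\tilde\theta_0$, with step $r^{-1/8}$. Let $\hat{\mathbf c}$ minimize $\mathbb P\|\hat{\mathbf J}^{-1}g-\mathbf c\|$, with minimum $\hat{\mathcal V}$. Put $\psi=\hat{\mathbf J}^{-1}g-\hat{\mathbf c}$.
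3. Subsample the third block and estimate by
$$\pi(z)=\frac{r'\|\psi(z)\|}{n'\hat{\mathcal V}},\qquad \breve\theta=\tilde\theta_0-\hat{\mathbf c}-\frac{\hat{\mathcal V}}{r'}\sum_{\text{kept}}\frac{\psi(z_i)}{\|\psi(z_i)\|}.\tag{4.2}$$

Stop and return $0$ if a quantity is undefined, if $r$ observations have been kept, or if a function $\pi$ exceeds $\kappa_r=(r^{3/2}/n)^{1/2}$ somewhere.

### 4.3 Asymptotic Properties and Uncertainty Quantification

**Theorem 3.** *Assume (H.2), (H.6), (H.7) and $\mathcal V>0$. Let $r\to\infty$ with $r=o(n^{2/3})$. Then Algorithm 3 is sparse with budget $r$, and*
$$\mathcal R\le\mathcal V^2/(1-3\rho).$$
*Hence the infimum of $\mathcal R$ over all sparse schemes and all estimators is exactly $\mathcal V^2$.*

*Suppose also that (4.1) has a unique minimizer $\mathbf c^*$. Put $\nu=\mathbf J^{-1}\mu-\mathbf c^*P$, let $|\nu|$ be its Euclidean variation measure, and let $\dot\nu=d\nu/d|\nu|$. For every $s\in\mathcal S$ and $\lambda=O(r^{-1/2})$, under $P_\lambda$,*
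$$\sqrt{r'}(\breve\theta-\theta^*_\lambda)\to N(0,\Sigma)\ \text{ in distribution},\qquad \Sigma=\mathcal V\int\dot\nu\dot\nu^Td|\nu|,\qquad \mathrm{tr}\,\Sigma=\mathcal V^2 .$$
*The Step 3 subsample gives the consistent estimator*
$$\hat\Sigma=\frac{\hat{\mathcal V}^2}{r'}\sum_{\text{kept}}\frac{\psi(z_i)\psi(z_i)^T}{\|\psi(z_i)\|^2}.$$

Thus Wald intervals are valid for each coordinate with $\Sigma_{jj}>0$, including the location of a jump. The $n^{-1/3}$ lower bound in Theorem 1 holds even for known $f$, which explains the restriction on $r$.

**Remark 4.1.** Beyond (H.2) and (H.7), the proofs use only that $\ell$ is bounded on a compact sample space and Lipschitz in $L_1(P)$. Theorems 2 and 3 therefore also apply to other discontinuous criteria that meet these conditions, such as maximum score.

## 5 Examples

**Example 1 (shock front).** Write $x=(x',t)$ with $t\in[0,1]$. Let $f$ be bounded, and Lipschitz on each side of the surface $t=\tau(x',\theta)$. Suppose $\tau$ is $K_1$-Lipschitz with values in $[1/4,3/4]$.

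A point within $b$ of the surface has $|t-\tau|\le(1+K_1)b$, which gives (H.5). For (H.4), move $t$ away from the surface by $h/8$, stopping at $0$ or $1$ if necessary. All points of $\Omega\times\Theta$ within $h/\{16(1+K_1)\}$ of the new point belong to the original regime. So (H.3)–(H.5) hold.

**Example 2 (dual-regime model).** Let $d=1$, with $f=f_1$ for $x\le\theta_1$ and $f=f_2$ for $x>\theta_1$, where $f_1,f_2$ are $C^1$. This is the form of the traffic model of Lv, Wang and Yu (2022). Suppose that $x$ has a continuous density $p$, and that the law of the bounded response is weakly continuous in $x$.

Differentiating $L_\varphi$ gives an absolutely continuous part and a part carried by $\{x=\theta_1\}$. The resulting functions $\Phi_{\mathbf A,\mathbf c}$ are continuous, so every interior $\theta$ with $0<\theta_1<1$ is regular. With $\mathbf e_1$ the first unit vector,
$$\mathcal V=\min_{\mathbf c}E\big\|2(y-f)\mathbf J^{-1}\nabla_\theta f-\mathbf c\big\|+2p(\theta_1^*)\,|f_2-f_1|\,\|\mathbf J^{-1}\mathbf e_1\|\,E\Big(\Big|y-\frac{f_1+f_2}2\Big|\ \Big|\ x=\theta_1^*\Big).$$
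Here everything is evaluated at $\theta^*$, and $f_1,f_2$ at the breakpoint. The second term is the cost of the jump. Without it, and with $\mathbf c=0$, $\mathcal V^2/r$ becomes the leading term of the optimal mean square error of Lv, Wang and Yu.

## 6 Discussion

Discontinuous models can be calibrated without an accurate surrogate, and at full-data accuracy with polynomially fewer than $n$ runs. When they are cheap, their optimal subsampling theory is as explicit as that of smooth models.

We have not determined the exact logarithmic factor in the last term of Theorem 1. Our constants grow exponentially with the dimensions, the algorithms use $K$, and we have not tested them numerically. Theorem 1 concerns Lipschitz regimes and surfaces, and additional smoothness may improve its rates. Finally, (H.2) excludes the case in which the true process jumps exactly where the model does, since $L$ then has a kink at $\theta^*$.

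## SUPPLEMENTARY MATERIAL

## A Technical Proofs

### A.1 Proof of Lemma 3.1

The numbers $\omega_Q,w_Q,p_Q$ are nonrandom, and are defined whether or not $Q$ is probed. Put $\delta(x)=f(x,\theta)-f(x,\vartheta)$. For dyadic cubes of side $h\ge b$, we claim that
$$\sup_Q|\delta|\le C\omega_Q,\qquad \int_Q|\delta|\,dx\le Cbw_Q,\qquad \sum_{Q\text{ of side }h}w_Q\le C.\tag{A.1}$$

For $x\in Q$, (H.4) provides, for each of $(x,\theta)$ and $(x,\vartheta)$, a probe point in the same regime within distance $h$. With (H.3), this gives the first bound.

A convex set that misses $\Gamma$ lies in one regime. So $|\delta(x)|\le Kb$ unless $(x,\vartheta)$ is within $b$ of $\Gamma$. By (H.5), $\int_Q|\delta|\le Kbh^d+C\omega_Qbh^{d-1}$. The second bound follows since $\omega_Q\ge h$.

If $Q^+$ misses $\Gamma$, then $\omega_Q\le Ch$. Otherwise all of $Q\times\{\vartheta\}$ is within $3h$ of $\Gamma$. By (H.5) applied to $\Omega$, there are at most $3Kh^{1-d}$ such cubes, and each has $\omega_Q\le C$. This gives the third bound.

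By (A.1), the expected number of probes is at most $1+C\sum_jM_j\le C(1+M)$. The expected number of selected observations is at most $\sum_QF(Q)Mw_Q/h^d\le CM$, where $h=2^{-j^*}$.

Put $\Delta_i=\ell(z_i,\theta)-\ell(z_i,\vartheta)$ and $S_Q=n^{-1}\sum_{x_i\in Q}\Delta_i$. By (H.1), $E(\Delta_i^2\mid x_i)\le C\delta(x_i)^2$. Therefore
$$E(\Delta_i^21_{x_i\in Q})\le Cb\omega_Qw_Q,\qquad ES_Q^2\le Cb^2w_Q^2+Cb\omega_Qw_Q/n.\tag{A.2}$$
In particular, $S_\Omega$ has mean $L(\theta)-L(\vartheta)$ and variance at most $Cb/n$.

Let $T_j=\sum S_Q/p_Q$, summed over the kept cubes of side $2^{-j}$. Given the data, the sequence $T_{-1}=S_\Omega,T_0,\dots,T_{j^*},\hat L(\theta)-\hat L(\vartheta)$ is a martingale. The difference $1/p_Q-1/p_{Q'}$ vanishes unless $p_Q=M_jw_Q$. Hence
$$E(T_j-T_{j-1})^2=\sum_Q\Big(\frac1{p_Q}-\frac1{p_{Q'}}\Big)ES_Q^2\le\sum_Q\frac{ES_Q^2}{M_jw_Q}\le\frac C{M_j}\Big(b^2+\frac{b\,2^{j(d-1)}}n\Big).$$
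Since $d\ge2$ and $2^{j^*}\le n^{1/d}$, we have $2^{j(d-1)}/n\le2^{-(j^*-j)}n^{-1/d}$. The sum over $j$ is thus at most $C\{(k+1)^2b^2+bn^{-1/d}\}/M$.

In the same way, the last increment has second moment at most
$$\frac{h^d}M\sum_Q\frac{E(\Delta_1^21_{x_1\in Q})}{w_Q}\le\frac{Cbh}M,\qquad h=2^{-j^*}\le b+2n^{-1/d}.$$
Adding these bounds proves the lemma. ∎

### A.2 Proof of Theorem 1: Upper Bound

**Lemma A.1.** *Assume (H.2). Suppose that for all fixed $\vartheta\in\Lambda_k$ and $\theta\in G_k(\vartheta)$, the stage $k$ subsample with centre $\vartheta$ estimates $L(\theta)-L(\vartheta)$ with mean square error at most $V_k$. Then for each $k\le k^*$, with probability at least $1-C\sum_{l<k}V_lb_l^{-4}$,*
$$\vartheta_l\in G_l(\theta^*)\text{ for all }l\le k,\qquad |\vartheta_{k^*}-\theta^*|\le3b_k .$$

*Proof.* We may imagine that a subsample is drawn in advance for every stage and every possible centre. At stage $l$, consider the boundedly many nonrandom pairs $\vartheta\in G_l(\theta^*)$, $\theta\in G_l(\vartheta)$. By Chebyshev's inequality, all their errors are at most $b_l^2/(16K)$, except with probability $CV_lb_l^{-4}$.

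Suppose this holds and $\vartheta_l\in G_l(\theta^*)$, as is true for $l=0$. Some point of $G_l(\vartheta_l)$ is within $b_l/A$ of $\theta^*$. Hence
$$L(\vartheta_{l+1})-L(\theta^*)\le Kb_l^2/A^2+b_l^2/(8K)\le b_l^2/(4K).$$
By (H.2) and $\Lambda_l\subset\Lambda_{l+1}$, we get $\vartheta_{l+1}\in G_{l+1}(\theta^*)$. The stages from $k$ onward move the centre by at most $\sum_{l\ge k}b_l=2b_k$. ∎

Let $\epsilon$ be the expression in braces in the upper bound. Let $k^*$ be the largest integer with $b_{k^*}\ge C_1\epsilon$, where $C_1\ge1$. Then $k^*\le\log_2m$. At stage $k$, use Algorithm 1 with $M=c_0m2^{k-k^*}$, where $c_0\le1$. Stop if more than $m$ runs would be needed.

By Lemma 3.1, the expected number of runs, summed over all stages $k$ and all centres in $G_k(\theta^*)$, is at most $C(k^*+c_0m)$. For small $c_0$ and large $m$, this is at most $m/20$. So that total exceeds $m$ with probability at most $1/20$.

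Summing geometric series, with $b=b_{k^*}$,
$$\sum_{k<k^*}V_kb_k^{-4}\le C\Big\{\frac1{nb^3}+\frac{(k^*)^2}{c_0mb^2}+\frac1{c_0mn^{1/d}b^3}\Big\}\le\frac C{c_0C_1^2}.$$
For large $C_1$, the event in Lemma A.1 with $k=k^*$ has probability at least $19/20$. Thus, with probability at least $0.9$, the search finishes within its budget and has error at most $6C_1\epsilon$. ∎

### A.3 Proof of Theorem 1: Lower Bound

It suffices to prove the three terms separately. Throughout, $F$ is uniform, $y=\zeta(x)+e$ with $e\sim N(0,1)$, and $x=(x',t)$. Fix a smooth $\beta:[0,1]\to\mathbb R^q$ supported in $[3/4,1]$, with $\int\beta=0$ and $\int\beta\beta^T=\mathbf I_q$.

**The term $m^{-1/2}$.** We use the random signs argument of Bakhvalov (1959). Divide $[0,1/2]^d$ into $N=k^d$ equal cubes $Q_j$, with $2m\le N\le Cm$. Put $\gamma_j(x)=k\,\mathrm{dist}(x,\mathbb R^d\setminus Q_j)$ and $\epsilon=10N^{-1/2}$. For independent fair signs $\sigma_j$ with average $\bar\sigma$, let $\zeta=0$ and
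$$f(x,\theta)=\Big\{1+\epsilon\sin(\theta_1/\epsilon)\sum_j\sigma_j\gamma_j(x)\Big\}^{1/2}+\theta^T\beta(t).$$
Since $\epsilon k\le10$, the Lipschitz constant of $f$ is bounded. For a constant $\alpha\in(0,1)$ depending only on $d$,
$$L(\theta)=\text{const}+\|\theta\|^2+\alpha\bar\sigma\epsilon\sin(\theta_1/\epsilon).$$

With probability at least $0.99$, $|\bar\sigma|\le\epsilon$. In that case (H.2) holds, $|\theta_1^*|\le\epsilon/2$, and $\bar\sigma=-2\theta_1^*/\{\alpha\cos(\theta_1^*/\epsilon)\}$ is a $C$-Lipschitz function of $\theta_1^*$. A procedure with error $\delta$ therefore estimates $\bar\sigma$ within $C\delta$ with probability at least $0.89$.

Each run reveals at most one sign, so at least $N/2$ signs remain independent and fair. Their sum takes any given value with probability at most $CN^{-1/2}$. Hence $0.89\le CN^{-1/2}(1+N\delta)$, and $\delta\ge cm^{-1/2}$.

**A random switching surface.** The other two terms use one construction. Fix integers $R\ge0$ and $I\ge1$, and $h>0$ with $5\cdot4^Rh\le1$. Put $\epsilon=h/(2I)$. Define $s_0=3h$ and $s_j=4s_{j-1}+2^{j+1}h$, so that $s_j\le5\cdot4^jh$.

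A *box of order $j$* is a set $v=W_v\times[t_v,t_v+2^jh)$, whose base $W_v\subset\mathbb R^{d-1}$ is a half-open cube of side $s_j$. The *core* $W_v^\circ$ is the concentric cube of side $s_j-2^{j+1}h$. For $j\ge1$, the part of $v$ above its core is tiled by $B=2\cdot4^{d-1}$ boxes of order $j-1$. These are its *children*, and they form a lower layer $0$ and an upper layer $1$.

The *roots* are $\lfloor1/s_R\rfloor^{d-1}$ boxes of order $R$, with $t_v=1/4$ and disjoint bases in $[0,1]^{d-1}$. The *leaves* are the boxes of order $0$ in the resulting forest.

Give every box an independent uniform *label*. For a non-leaf it is a bit $\delta_v\in\{0,1\}$. For a leaf it is a height $U_v\in\{\epsilon,3\epsilon,\dots,h-\epsilon\}$. The roots are *active*, as are the children in layer $\delta_v$ of an active box $v$. Each leaf also has an independent fair sign $\eta_v$. For a hypothesis $\xi\in\{-1,1\}$, put $\sigma_v=\xi\eta_v$.

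For $v$ of order $j_v$, put $\phi_v(x')=\min\{1,\mathrm{dist}(x',W_v^c)/(2^{j_v}h)\}$. Let $\bar\theta_1$ be $\theta_1$ clipped to $[-\epsilon,\epsilon]$. Define
$$\tau(x',\theta)=\frac14+\sum_{\text{active non-leaves}}\delta_v2^{j_v-1}h\,\phi_v(x')+\sum_{\text{active leaves}}(U_v+\sigma_v\bar\theta_1)\phi_v(x'),$$
$$f(x,\theta)=1\{t\le\tau(x',\theta)\}-\tfrac12+\theta^T\beta(t).$$
The frames $W_v\setminus W_v^\circ$ of the active boxes are disjoint. So $\tau$ is $1$-Lipschitz in each of $x'$ and $\theta$, with values in $[1/4,1/2]$. By Example 1, (H.3)–(H.5) hold. On the core of an active leaf, $\tau=t_v+U_v+\sigma_v\bar\theta_1$.

For a leaf, put $\gamma_v(x')=\mathrm{dist}(x',(W_v^\circ)^c)/h$. The true process is
$$\zeta=\sum_{\text{active leaves}}\eta_v\zeta_v,\qquad \zeta_v(x)=\tfrac12\gamma_v(x')\,(\epsilon-|t-t_v-U_v|)_+ .$$
It is $1$-Lipschitz and bounded by $\epsilon/4$.

The number of active leaves is nonrandom and at least $(10h)^{1-d}$. Thus $\alpha=\sum_{\text{active leaves}}\int\gamma_v$ is nonrandom and lies in $[c,1]$. Since $\int f^2=\frac14+\|\theta\|^2$ and $\eta_v\sigma_v=\xi$,
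$$L(\theta)=\text{const}+\|\theta\|^2-\xi\alpha\int_0^{\theta_1}(\epsilon-|u|)_+\,du .$$
Its Hessian lies between $\mathbf I_q$ and $3\mathbf I_q$ almost everywhere. So (H.2) holds, and
$$\theta_1^*=\xi\alpha\epsilon/(2+\alpha).\tag{A.3}$$
Any estimate with error less than $\alpha\epsilon/3$ therefore identifies $\xi$.

**The term $n^{-1/3}$.** Take $R=0$, $h=1/5$ and $I=\lceil n^{1/3}\rceil$. Fix the labels, and take $\sigma_v=1$, $\eta_v=\xi$. Then $f$ does not depend on $\xi$. The Kullback–Leibler divergence between the two data laws is $2n\int\zeta^2\le n\epsilon^3\le10^{-3}$. Pinsker's inequality and (A.3) give $\mathcal E\ge cn^{-1/3}$.

**The term $(mn^{1/d})^{-1/3}$.** We may assume $m\ge n^{2/d}$, since otherwise this term is at most $m^{-1/2}$. For a small $c_1\le1$, take
$$h=n^{-1/d},\qquad I=\lceil(mh^2)^{1/3}/c_1\rceil,$$
and let $R$ be the least integer with $(9/8)^R\ge\log^2n$. Then
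$$\epsilon\ge\tfrac14c_1(mn^{1/d})^{-1/3},\qquad m\epsilon^3/h\le c_1^3 .\tag{A.4}$$
Both $4^R$ and $B^R$ are polylogarithmic in $n$, so the construction is valid for large $n$.

Give the procedure a Poisson number of observations with mean $2n$. There are at least $n$ of them with probability $1-o(1)$. Let $\mathsf P_\xi$ be the joint law under hypothesis $\xi$. Let $\mathsf P_0$ be the law under which the $\sigma_v$ are instead fair signs, independent of everything else. The data have the same law in all three cases. By (A.3), it suffices to show that the law of the estimate under each $\mathsf P_\xi$ is within $1/4$ of its law under $\mathsf P_0$ in total variation.

*Step 1: information in the runs.* A run at $(x',t,\theta)$ *opens* the active boxes whose bases contain $x'$. It opens at most one box of each order. Its output is determined by their labels and by the sign $\sigma_v$ of the opened leaf, if any.

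Condition on the data, all labels and the procedure's randomization. These have the same joint law in all three cases. Put $S_v=\sum_iy_i\zeta_v(x_i)$. By Bayes' formula, the signs $\sigma_v$ of the active leaves are conditionally independent. Under $\mathsf P_\xi$ they equal $\pm1$ with probabilities $e^{\pm\xi S_v}/(2\cosh S_v)$, and under $\mathsf P_0$ they are fair.

Each opened leaf contributes $\log\cosh S_v\le S_v^2/2$ in the chain rule. Averaging over the labels and the randomization, the divergence between the laws of the estimate given the data satisfies
$$\mathrm{KL}(\mathsf P_0\,\|\,\mathsf P_\xi\mid\text{data})\le\frac12\,\mathsf E_0\Big(\sum_{\text{opened leaves}}S_v^2\ \Big|\ \text{data}\Big).\tag{A.5}$$
A procedure could try to enlarge this sum by aiming at crowded leaves. The next steps show that this gains only a constant factor.

*Step 2: crowded leaves are scattered.* For each leaf, active or not, put
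$$N_v=\sum_{x_i\in v}(1+|y_i|),\qquad k(v)=\min\{R,\lfloor N_v/\log B\rfloor\}.$$
Each leaf $v$ places one token on its ancestor of order $k(v)$, which is $v$ itself if $k(v)=0$. A *subtree* is a connected set of boxes containing a root. Let $\mathcal A$ be the event, determined by the data, that

1. $N_v\le2\log n$ for every leaf;
2. every subtree $T$ carries at most $C_2\#T+2\log n$ tokens.

We show that $\mathcal A$ has probability $1-o(1)$ for large $C_2$. The argument is a union bound of the kind used for greedy lattice animals (Cox et al., 1993).

Given $\zeta$, the $N_v$ are independent compound Poisson variables with rate $2\cdot3^{d-1}$. Hence $Ee^{N_v}\le C_0$ for a constant $C_0$. There are at most $n$ leaves, so the first condition fails with probability at most $C_0/n$.

A box of order $j$ contains $B^j$ leaves, and each has $k(v)=j$ with probability at most $C_0B^{-j}$. The number of tokens on a fixed subtree $T$ is therefore a sum of independent indicators, with mean at most $C_0\#T$. There are at most $n2^{Bl}$ subtrees of size $l$. By Chernoff's bound, the second condition fails with probability at most
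$$\sum_{l\ge1}n2^{Bl}\cdot n^{-2}e^{(2C_0-C_2)l}=O(1/n).$$

*Step 3: the labels stay hidden.* Fix data in $\mathcal A$, and put $o_v=\mathsf P_0(v\text{ is opened}\mid\text{data})$. The likelihood of the responses factors over the roots. For any labels and signs, the logarithm of one factor satisfies
$$\Big|\sum_{x_i\in\text{root}}\{y_i\zeta(x_i)-\zeta(x_i)^2/2\}\Big|\le2\epsilon B^R\log n=o(1).$$
Changing one label affects only one factor. So under $\mathsf P_0$, given the data and all other labels, signs and randomization, each label is uniform up to a factor $1+o(1)$. For large $n$, a bit takes each value with probability at most $2/3$. A height takes each value with probability at most $2/I=4\epsilon/h$.

For fixed data, whether $v$ is ever opened does not depend on its own label, because no earlier output does. A child is opened only if its parent is opened and the parent's bit selects its layer. Hence
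$$o_{\text{child}}\le\tfrac23\,o_{\text{parent}},\qquad \sum_{v\text{ of order }j}o_v\le m.\tag{A.6}$$

For different values of $U_v$, the functions $\zeta_v$ are nonzero on disjoint subsets of $v$. So the sum of $S_v^2$ over all $I$ values is at most $\epsilon^2N_v^2$. Therefore (A.5) is at most
$$\frac{2\epsilon^3}h\sum_{\text{leaves}}o_vN_v^2.\tag{A.7}$$

*Step 4: summation.* On $\mathcal A$, we have $N_v^2\le C(9/8)^{k(v)}$. If $k(v)<R$, this follows from $N_v<(k(v)+1)\log B$. If $k(v)=R$, it follows from the choice of $R$.

Put $p_u=(3/4)^{j_u}o_u$. If $u$ holds the token of $v$, then (A.6) gives
$$o_vN_v^2\le C(2/3)^{k(v)}(9/8)^{k(v)}o_u=Cp_u .$$
Also by (A.6), $p_{\text{child}}\le p_{\text{parent}}$. Each superlevel set of $p$ is therefore a disjoint union of subtrees. Apply the token bound to these sets and integrate over the level. This gives
$$\sum_up_u\,\#\{\text{tokens on }u\}\le C_2\sum_up_u+2\log n\sum_{\text{roots}}p_u\le4C_2m+2(3/4)^Rm\log n\le Cm.$$

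By (A.4), the bound (A.7) is at most $Cc_1^3$ on $\mathcal A$. By Pinsker's inequality, the total variation distance is at most $o(1)+Cc_1^{3/2}$, which is below $1/4$ for small $c_1$. Now (A.3) and (A.4) give $\mathcal E\ge c(mn^{1/d})^{-1/3}$. ∎

### A.4 Proof of Theorem 2

Fix $s\in\mathcal S$, and put $\mathbf D=\mathbf J^{-1}\int d\mu\,s^T$. The expected loss under $P_\lambda$ is $L+L_{\lambda^Ts}$, and its second term is $C\|\lambda\|$-Lipschitz. By (H.2), $\theta^*_\lambda-\theta^*=O(\|\lambda\|)$. For $u=O(\|\lambda\|)$, the increment of this loss from $\theta^*$ to $\theta^*+u$ is
$$\tfrac12u^T\mathbf Ju+u^T\mathbf J\mathbf D\lambda+o(\|\lambda\|^2).$$
Consequently,
$$\theta^*_\lambda=\theta^*-\mathbf D\lambda+o(\|\lambda\|).\tag{A.8}$$

In the likelihood ratio of the scheme's record, a kept observation contributes $1+\lambda^Ts(z_i)$. A discarded one contributes $(1-P_\lambda\pi_i)/(1-P\pi_i)$. Uniformly for $\|\lambda\|\le H/\sqrt r$, the conditional Fisher information of step $i$ has trace
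$$P\frac{\pi_i\|s\|^2}{1+\lambda^Ts}+\frac{\|P(\pi_is)\|^2}{1-P_\lambda\pi_i}\le\frac{P\pi_i}{1-\|\lambda\|}+\frac{\kappa_rP\pi_i}{1-2\kappa_r}\le\{1+o(1)\}P_\lambda\pi_i .$$
The scores are martingale differences, and $E_\lambda\sum_iP_\lambda\pi_i\le r$. So the total information about $u=\sqrt r\lambda$ has trace at most $1+o(1)$.

Let $T$ be the projection of $\sqrt r(\tilde\theta-\theta^*)$ onto the ball of radius $\|\mathbf D\|H$. For $\|u\|\le H$ and $H\ge4\|\mathbf D\|^2$, (A.8) gives
$$\|T+\mathbf Du\|^2\le\min\{r\|\tilde\theta-\theta^*_\lambda\|^2,H^3\}+o(1).$$

We use the van Trees argument (Gill and Levit, 1995). Give $u$ a smooth prior supported in $\|u\|<H$, whose information has trace at most $C/H^2$. Let $Z$ be the gradient in $u$ of the joint log density of $u$ and the record. Integration by parts gives $E\{(T+\mathbf Du)^TZ\}=-\mathrm{tr}\,\mathbf D$. By the Cauchy–Schwarz inequality,
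$$E\|T+\mathbf Du\|^2\ge\frac{(\mathrm{tr}\,\mathbf D)^2}{1+o(1)+C/H^2}.$$
Letting $r\to\infty$ and then $H\to\infty$ yields $\mathcal R\ge(\int s^T\mathbf J^{-1}d\mu)^2$.

The annihilator of the subspace $\{s:Ps=0\}$ of $C(\mathcal Z;\mathbb R^q)$ is $\{\mathbf cP:\mathbf c\in\mathbb R^q\}$. By the Hahn–Banach theorem,
$$\sup_{s\in\mathcal S}\int s^T\mathbf J^{-1}d\mu=\min_{\mathbf c}\|\mathbf J^{-1}\mu-\mathbf cP\|_{TV}=\mathcal V.\qquad∎$$

### A.5 Proof of Theorem 3

The stopping rule makes the algorithm sparse with budget $r$. We work under $P_\lambda$, for an arbitrary sequence with $\|\lambda\|\le H/\sqrt r$. Constants may now depend on $\rho$ and $H$. We first ignore the stopping rule, and show in Step 3 that it is triggered with probability $o(1)$.

*Step 1: the pilot estimates.* Let $\Delta=\ell(\cdot,\theta)-\ell(\cdot,\vartheta)$ with $\theta\in G_k(\vartheta)$. By (H.6), $P|\Delta|\le4K^2b_k$. The stage $k$ estimate of $P\Delta$ has bias at most $Cb_k\|\lambda\|$. Its variance is at most
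$$n_k^{-1}P_\lambda(\Delta^2/\pi)\le Cb_k^22^{k^*-k}/r.$$
Lemma A.1 gives $\Pr(|\tilde\theta_0-\theta^*|>3b_k)\le C2^{k-k^*}$. Hence $\tilde\theta_0-\theta^*=O_p(b)$.

By (H.7), the second difference quotients of $L$ at $\tilde\theta_0$ converge in probability to $\mathbf J$. Replacing $L$ by $\mathbb P\ell$ changes them by $O_p(r^{-1/4})$. Thus $\hat{\mathbf J}\to\mathbf J$ in probability.

*Step 2: the slope $g$.* By the symmetry of $U$, the slope formula reproduces the gradient at the centre for every quadratic function. It also gives $P\|g\|\le C$ and $\sup\|g\|\le C/b$. All points $\tilde\theta_0+bu$ are within $O_p(b)$ of $\theta^*$. So (H.7) and (A.8) give, for continuous $\varphi$,
$$P(\varphi g)=\int\varphi\,d\mu+o_p(1),\qquad P_\lambda g=\mathbf J(\tilde\theta_0-\theta^*_\lambda)+o_p(b).\tag{A.9}$$

We claim that, for all $\mathbf A$ and $\mathbf c$,
$$P\|\mathbf Ag-\mathbf c\|=\Phi_{\mathbf A,\mathbf c}(\theta^*)+o_p(1).\tag{A.10}$$
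The inequality "$\ge$" follows from (A.9) and the definition of total variation.

For the reverse inequality, let $w$ be the probability density proportional to $(1-\|u\|^2)_+$, and put
$$\bar g(z)=-b^{-1}\int\nabla w(u)\,\ell(z,\tilde\theta_0+bu)\,du.$$
This is the slope formula with $U$ replaced by the uniform law on the unit ball. The map $u\mapsto u\{\ell(\cdot,\tilde\theta_0+bu)-\ell(\cdot,\tilde\theta_0)\}/b$ is bounded and $C$-Lipschitz from that ball into $L_1(P)$. The uniform law on $U$ converges to that on the ball in Wasserstein distance. Hence $P\|g-\bar g\|\to0$.

Integrating the Lipschitz function $L_\varphi$ by parts gives
$$P(\varphi\bar g)=\int w(u)\Big(\int\varphi\,d\mu_{\tilde\theta_0+bu}\Big)du.$$
Taking the supremum over test functions,
$$P\|\mathbf A\bar g-\mathbf c\|\le\int w(u)\,\Phi_{\mathbf A,\mathbf c}(\tilde\theta_0+bu)\,du.$$
The right side tends in probability to $\Phi_{\mathbf A,\mathbf c}(\theta^*)$, because $\theta^*$ is a Lebesgue point and $\tilde\theta_0-\theta^*=O_p(b)$. This proves (A.10).

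*Step 3: the probabilities.* The limit (A.10) also holds with $P_\lambda$ in place of $P$. It holds with $\mathbb P$ as well, since $P_\lambda\|g\|^2\le C/b=o(r)$. All these functions are Lipschitz in $(\mathbf A,\mathbf c)$ with constant $O_p(1)$, so the convergence is uniform on compact sets. Also, $\|\hat{\mathbf c}\|\le2\,\mathbb P\|\hat{\mathbf J}^{-1}g\|=O_p(1)$. Therefore
$$\hat{\mathcal V}=\mathcal V+o_p(1),\qquad P_\lambda\|\psi\|=\mathcal V+o_p(1).\tag{A.11}$$

All probabilities in the algorithm are thus $O_p(r^{3/2}/n)=o_p(\kappa_r)$, uniformly in $z$. The conditional expected subsample sizes sum to at most $\{1-\rho+o_p(1)\}r$. The actual total differs from this sum by $O_p(\sqrt r)$. So the stopping rule is triggered with probability $o(1)$.

*Step 4: the estimator.* Condition on the first two blocks and their selection. By (4.2) and (A.9), the conditional mean of $\breve\theta$ is
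$$\tilde\theta_0-\hat{\mathbf J}^{-1}P_\lambda g=\theta^*_\lambda+o_p(r^{-1/2}).$$
The conditional covariance of $\sqrt{r'}\,\breve\theta$ is
$$\hat{\mathcal V}\,P_\lambda(\psi\psi^T/\|\psi\|)+O_p(r/n),\tag{A.12}$$
with the convention $0/0=0$. By (A.11), its trace tends to $\mathcal V^2$. Since the loss in $\mathcal R$ is truncated and the sequence $\lambda$ was arbitrary, $\mathcal R\le\mathcal V^2/(1-3\rho)$.

If $\mathbf c^*$ is unique, the uniform convergence in Step 3 gives $\hat{\mathbf c}\to\mathbf c^*$. By (A.9) and (A.11), the measures $\psi P_\lambda$ converge weakly to $\nu$, and their total variations converge to that of $\nu$, in probability.

Reshetnyak's theorem (Ambrosio et al., 2000, Theorem 2.39) states that if $\nu_k\to\nu$ weakly and $\|\nu_k\|_{TV}\to\|\nu\|_{TV}$, then $\int\phi(\dot\nu_k)\,d|\nu_k|\to\int\phi(\dot\nu)\,d|\nu|$ for every continuous $\phi$ on the unit sphere. Taking $\phi(u)=uu^T$ shows that (A.12) tends to $\Sigma$.

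The random summands of $\sqrt{r'}\,\breve\theta$ are conditionally independent and bounded by $\hat{\mathcal V}/\sqrt{r'}$. Lindeberg's theorem gives the normal limit. Finally, the conditional mean of $\hat\Sigma$ is the first term of (A.12), and its entries have conditional variance $O_p(1/r)$. Hence $\hat\Sigma\to\Sigma$ in probability. ∎

## References

Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.

Ambrosio, L. and Kirchheim, B. (2000). Rectifiable sets in metric and Banach spaces. *Math. Ann.* 318, 527–555.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik MGU* 4, 3–18.

Banerjee, M. and McKeague, I. W. (2007). Confidence sets for split points in decision trees. *Ann. Statist.* 35, 543–574.

Betti, F., Chatzi, E. and Tiso, P. (2026). Efficient regime boundary detection in discontinuous simulation models. arXiv:2610.36092.

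Castro, R. and Nowak, R. (2008). Minimax bounds for active learning. *IEEE Trans. Inform. Theory* 54, 2339–2353.

Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. *Advances in Neural Information Processing Systems* 18.

Cox, J. T., Gandolfi, A., Griffin, P. S. and Kesten, H. (1993). Greedy lattice animals I: upper bounds. *Ann. Appl. Probab.* 3, 1151–1169.

Duan, J., Fu, L. and Ning, Y. (2024). Active subsampling for measurement-constrained M-estimation of individualized thresholds with high-dimensional data. arXiv:2411.13763.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60, 505–531.

Jadbabaie, A., Makur, A. and Shah, D. (2020). Gradient-based empirical risk minimization using local polynomial regression. arXiv:2011.02522.

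Jain, P., Shashaani, S. and Byon, E. (2024). Simulation model calibration with dynamic stratification and adaptive sampling. arXiv:2401.14558.

Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. *J. R. Stat. Soc. B* 63, 425–464.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Knuth, D. E. (1975). Estimating the efficiency of backtrack programs. *Math. Comp.* 29, 121–136.

Lv, S., Wang, Y. and Yu, J. (2022). Fast calibration for computer models with massive physical observations. arXiv:2211.12731.

Mallik, A., Banerjee, M. and Michailidis, G. (2020). M-estimation in multistage sampling procedures. *Sankhyā A* 82, 261–309.

Owen, A. and Zhou, Y. (2000). Safe and effective importance sampling. *J. Amer. Statist. Assoc.* 95, 135–143.

Ting, D. and Brochu, E. (2017). Optimal sub-sampling with influence functions. arXiv:1709.01716.

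Tuo, R. and Wu, C. F. J. (2015). Efficient calibration for imperfect computer models. *Ann. Statist.* 43, 2331–2352.

Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *J. Amer. Statist. Assoc.* 113, 829–844.

Wong, R. K. W., Storlie, C. B. and Lee, T. C. M. (2017). A frequentist approach to computer model calibration. *J. R. Stat. Soc. B* 79, 635–648.
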